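\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Small Explicit Tournaments with the Strong $S_k$-Property \\
       and a Near-Optimal Separation of Two Teaching Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}
\newcommand{\ra}{\rightarrow}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\maketitle

\begin{abstract}
A tournament has the strong $S_k$-property if every pattern of wins and
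losses against any $k$ players is realized by some further player.
Random tournaments of order $O(k^2 2^k)$ have this property. Simon
proved it for quadratic-residue tournaments of order above $k^2 4^{k-1}$
and obtained explicit concept classes $\cC$ with No-Clash teaching
dimension $1$ and recursive teaching dimension at least
$(\frac12-o(1))\log|\cC|$. We give two constructions of exponentially
smaller order. The first has order $2^{(1+\varepsilon)k}$ and takes
deterministic time polynomial in the order, for every fixed
$\varepsilon>0$. It raises the constant $\frac12$ in the separation of
the two teaching models to $1-\varepsilon$, and no constant above $1$
is possible. The second has order $2^{(7/4+o(1))k}$ at most and, as in a
quadratic-residue tournament, each edge can be computed in time
polynomial in $k$.
\end{abstract}

\section{Introduction}

The $S_k$-property asks that any $k$ players of a tournament lose
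against a common opponent. Erd\H{o}s~\cite{E1963} showed by a
probabilistic argument that $O(k^2 2^k)$ players suffice, and Szekeres
and Szekeres~\cite{SS1965} showed that $\Omega(k2^k)$ are needed. Graham
and Spencer~\cite{GS1971} established the property for the
quadratic-residue (QR) tournaments of order greater than $k^2 4^{k-1}$.
Simon~\cite{Sim2022b} extended their theorem to the strong
$S_k$-property, in which the outcomes of the $k$ games are prescribed
arbitrarily. He deduced that QR-tournaments induce concept classes of
size $n$ which need one example in the No-Clash model of teaching, but
at least $(\frac12-o(1))\log n$ examples in the recursive model. For
random tournaments the latter number is $(1-o(1))\log n$~\cite{Sim2022a},
and it never exceeds $\log n$~\cite{DFSZ2014}. The base $4$ and the
constant $\frac12$ both stem from the square root in the estimate for
character sums. We know of no earlier deterministic polynomial-time
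construction that achieves the strong $S_k$-property with a base
smaller than $4$.

This paper has two main results. First, the base can be brought
arbitrarily close to the optimal value $2$. For every fixed
$\varepsilon>0$ and all large $n$, we construct in time polynomial in
$n$ a tournament of order $n$ with the strong $S_k$-property for some
$k\ge(1-\varepsilon)\log n$. The induced class needs one example in the
No-Clash model and at least $(1-\varepsilon)\log n$ examples in the
recursive model. Second, the base can be lowered to $2^{7/4}<3.37$ even
if we insist that each single edge be computable in time polynomial in
$\log n$. The constant in the separation then becomes $\frac47$. Both
results use new tournaments, and we do not improve the bound for the
QR-tournaments themselves. In the first result, the degree of the
polynomial time bound depends on $\varepsilon$.

\medskip
Section~\ref{sec:definitions} collects the basic notions.
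Section~\ref{sec:sk} reviews what is known about the strong
$S_k$-property. The two constructions are presented and analyzed in
Section~\ref{sec:construction}, and Section~\ref{sec:teaching} derives
the consequences for teaching.

\section{Tournaments and Teaching Models} \label{sec:definitions}

Logarithms are taken to base $2$, and $[n]=\{1,\ldots,n\}$. The
constants hidden in $O(\cdot)$ are absolute.

\subsection{Tournaments}

A \emph{tournament} $G=(V,E)$ arises from the complete graph on $V$ by
orienting each edge. Its \emph{order} is $|V|$. We call the vertices
\emph{players} and say that $x$ \emph{beats} $y$ if $(x,y)\in E$.

\subsection{Teaching Models}

A \emph{concept class} over a finite domain $\cX$ is a non-empty set
$\cC$ of functions from $\cX$ to $\{0,1\}$, which we identify with
subsets of $\cX$.

\begin{definition}[Teaching Models~\cite{GK1995,ZLHZ2011,KSZ2019}]
Let $\cC$ be a concept class over $\cX$.
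\begin{enumerate}
\item A set $D\seq\cX$ is a \emph{teaching set} for $C\in\cC$ if no
other concept in $\cC$ agrees with $C$ on $D$. By $\TD_{min}(\cC)$ we
denote the least size of a teaching set for any concept in $\cC$.
\item The \emph{No-Clash teaching dimension} $\NCTD(\cC)$ is the least
$d$ for which there are sets $D_C\seq\cX$, $C\in\cC$, of size at most
$d$ such that no two distinct concepts $C,C'$ agree on $D_C\cup D_{C'}$.
\item Remove from $\cC$ all concepts with a teaching set of size
$\TD_{min}(\cC)$, and repeat this with the remaining class until
nothing is left. The \emph{recursive teaching dimension} $\RTD(\cC)$ is
the largest value of $\TD_{min}$ met in this process.
\end{enumerate}
\end{definition}

\noindent
Every concept class satisfies (see~\cite{DFSZ2014})
\begin{equation} \label{eq:rtd}
\TD_{min}(\cC) \le \RTD(\cC) \le \log|\cC| \enspace .
\end{equation}

\section{Tournaments with the Strong $S_k$-Property} \label{sec:sk}

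\begin{definition}[Strong $S_k$-Property~\cite{Sim2022b}]
A tournament of order at least $k$ has the \emph{strong $S_k$-property}
if, for every set $A$ of $k$ players and every $A^+\seq A$, some player
$x\notin A$ beats all players in $A^+$ and is beaten by all players in
$A\sm A^+$.
\end{definition}

Such tournaments are also known as \emph{$k$-existentially
closed}~\cite{BC2006}. See~\cite{B2009} for a survey of this notion for
graphs. The \emph{weak} $S_k$-property is the special case $A^+=A$. The
strong property is more fragile. For example, four players of whom
every other player beats an even number are no obstacle to the weak
property, but they rule out the strong $S_4$-property.

The least order $F(k)$ of a tournament with the strong $S_k$-property
satisfies
\begin{equation} \label{eq:F}
2^{k-1}(k+2)-1 \le F(k) \le (1+o(1))\ln(2)k^2 2^k \enspace .
\end{equation}
The lower bound is due to~\cite{SS1965}, and the upper bound is the
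adaptation of~\cite{E1963} given in~\cite{Sim2022b}. The upper bound
rests on a union bound over $2^k\binom{n}{k}$ events, where $n$ is the
order. Its direct derandomization therefore takes time
$n^{\Theta(\log n)}$.

A combinatorial way of realizing all patterns is due to Blass and
Rossman~\cite{BR2005}; see also Dreier and Tucker-Foltz~\cite{DT2023}.
Every vertex carries a label and a table. The labels form a tournament
with the weak $S_k$-property, and an edge is decided by the table of
the endpoint whose label wins. This needs at least $2^k$ labels and
$2^k$ tables per label, so it does not get below $4^k$ either. Both of
our constructions start from this idea. They save by using the label to
gain control only over those labels which occur repeatedly in $A$.

\section{Construction of Tournaments with the Strong $S_k$-Property}
\label{sec:construction}

For a prime $p\equiv3\pmod 4$, the QR-tournament has player set $\F_p$,
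and $x$ beats $y$ if $x-y$ is a non-zero square. The bound to be
improved is the following one.

\begin{theorem}[\cite{Sim2022b}]
If $p>k^2 2^{2k-2}$, then the QR-tournament of order $p$ has the strong
$S_k$-property.
\end{theorem}

\noindent
Our results read as follows.

\begin{theorem} \label{th:first}
There is an absolute constant $c$ with the following property. Let $L$
be a power of $2$ with $2\le L\le k$, and let
\[
k^c\, 2^{k+ck\log(L)/L} \le n \le 4^k \enspace .
\]
Then a tournament of order $n$ with the strong $S_k$-property can be
constructed deterministically in time $2^{O(L^4k)}=n^{O(L^4)}$.
\end{theorem}

\begin{theorem} \label{th:second}
For every sufficiently large $k$, there is a tournament $H_k$ with the
strong $S_k$-property whose players are bit strings of length at most
$\frac74k+O(\sqrt{k}\log k)$. Given $k$, one can decide
deterministically in time polynomial in $k$ whether a string is a
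player, and which of two players beats the other.
\end{theorem}

For a large constant $L$, Theorem~\ref{th:first} gives order
$2^{(1+\varepsilon)k}$ in polynomial time. By~(\ref{eq:F}), the exponent
cannot be less than $k$.

Both proofs use Weil's bound~\cite[Theorem 5.38]{LN1997} in
characteristic $2$. Let $q$ be a power of $2$ and let
$\Tr:\F_q\ra\F_2$ be the trace. If $f\in\F_q[X]$ has odd degree, then
\begin{equation} \label{eq:weil}
\Big|\sum_{w\in\F_q}(-1)^{\Tr f(w)}\Big| \le (\deg f-1)\sqrt{q} \enspace .
\end{equation}
We call a polynomial \emph{odd} if all its monomials have odd degree.
The zero polynomial counts as odd. We identify $\F_{2^d}$ linearly with
the strings of $d$ bits. An irreducible polynomial for this purpose can
be found deterministically in time polynomial in $d$~\cite{Sh1990}.

\subsection{Proof of Theorem~\ref{th:first}}

Here is the plan. Besides a label and a table, each player has a name,
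which is a word over a small alphabet. When two players meet, each of
them normally sees the label of the other and one letter of the
other's name. Each looks up a bit in its table, and the sum of the two
bits decides the game. One letter is enough to tell apart most players
of $A$ whose label is rare in $A$. The few remaining labels have to be
``claimed'', which makes their players fully visible. Since the players
of $A$ see only one letter of the new player, there will be just
$2^{O(L^4k)}$ conditions to satisfy, and this can be done greedily.

Throughout this subsection,
\[
t=\lceil k/L\rceil,\qquad m=L^2(3k+1),\qquad Q=8L^2,\qquad
M=2L^2(m+t)+2t \enspace ,
\]
and $q$ is the least power of $2$ with $q\ge 2^{10}k^2(2L)^{16t}$. Note
that $t\le 2k/L$, $M=O(L^4k)$ and $\log q=O(k)$.

\paragraph{Labels.}
Fix an additive subgroup $Z$ of $\F_q$ with $|Z|=L$, and set
\[
R(X,Y)=\sum_{i=0}^{k-1}X^{4i+1}Y^{4i+3} \enspace .
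\]
For $\alpha,\beta\in\F_q$, we say that $\alpha$ \emph{claims} $\beta$ if
$\Tr(\lambda R(\alpha,\beta))=0$ for all $\lambda\in Z$. The next proof
combines~(\ref{eq:weil}) with truncated inclusion-exclusion, a standard
way of exploiting limited independence (compare~\cite{EGLNV1998}).

\begin{lemma} \label{lem:labels}
Let $J'\seq J\seq\F_q^*$ with $|J|\le k$ and $|J'|\le 2t$. Then some
$\alpha\in\F_q^*\sm J$ claims every member of $J'$ and is claimed by no
member of $J$.
\end{lemma}

\begin{proof}
Draw $\alpha$ uniformly from $\F_q$. For $I\seq J$, let $p_I$ be the
probability that $\alpha$ claims all members of $J'$ and is claimed by
all members of $I$. The indicator of ``$\alpha$ claims $\beta$'' equals
$\frac1L\sum_{\lambda\in Z}(-1)^{\Tr(\lambda R(\alpha,\beta))}$. Hence
$p_I$ is the average of $(-1)^{\Tr f(\alpha)}$ over $\alpha$ and over
all choices of $\lambda_\beta,\mu_\beta\in Z$, where
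\[
f(X)=\sum_{\beta\in J'}\lambda_\beta R(X,\beta)
    +\sum_{\beta\in I}\mu_\beta R(\beta,X) \enspace .
\]
This polynomial is odd and has degree less than $4k$. For $0\le i<k$,
its coefficients at $X^{4i+1}$ and $X^{4i+3}$ are
$\sum_\beta\lambda_\beta\beta^3(\beta^4)^i$ and
$\sum_\beta\mu_\beta\beta(\beta^4)^i$. The elements $\beta^4$ are
distinct and non-zero. By Vandermonde's determinant, $f=0$ only if all
$\lambda_\beta$ and $\mu_\beta$ vanish. So~(\ref{eq:weil}) yields
\[
\big|p_I-L^{-|J'|-|I|}\big| \le \frac{4k}{\sqrt q}
\le \frac18(2L)^{-8t} \enspace .
\]

Let $p$ be the probability that $\alpha$ claims all members of $J'$ and
is claimed by no member of $J$. Since $6t-1$ is odd, Bonferroni's
inequality gives $p\ge\sum_{|I|<6t}(-1)^{|I|}p_I$. Put $j=|J|\le tL$.
The number of terms in this sum is at most
$L^{6t}(1+1/L)^j\le(2L)^{6t}$. The opposite Bonferroni inequality,
applied to $j$ independent events of probability $1/L$, shows that
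\[
\sum_{i<6t}\binom{j}{i}\Big(-\frac1L\Big)^i
\ge \Big(1-\frac1L\Big)^j-\binom{j}{6t}L^{-6t}
\ge 4^{-t}-\Big(\frac{e}{6}\Big)^{6t} \ge \frac12\,4^{-t} \enspace .
\]
Altogether,
\[
p \ge \frac12(2L)^{-2t}-\frac18(2L)^{-2t} > \frac{k+1}{q} \enspace .
\]
Therefore one of the suitable elements $\alpha$ lies outside
$J\cup\{0\}$.
\end{proof}

\paragraph{Addresses.}
An \emph{address} is either a pair $(r,y)\in[m]\times[n]$ or a triple
$(r,\beta,h)\in[m]\times\F_q^*\times[Q]$. Its \emph{color} is $r$. Let
$U$ be the set of all addresses, and note that
$b:=\lceil\log|U|\rceil=O(k)$. We need a variant of perfect hashing
with short descriptions~\cite{FKS1984,SS1990} in which different colors
are never merged.

\begin{lemma} \label{lem:partitions}
In time $2^{O(k)}$ one can construct a family $\Pi$ of at most
$k^{O(1)}L^{O(t)}$ partitions of $U$ such that the following holds.
\begin{enumerate}
\item Each partition has at most $M$ parts, and each part is
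monochromatic.
\item Any $k$ distinct addresses lie in distinct parts of some
partition in $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the addresses as distinct polynomials over $\F_2$ of degree less
than $b$. Let $\ell$ be minimal with $2^\ell\ge4k^2b$. Choose
$z\in\F_{2^\ell}$, $\lambda\in\F_{2^\ell}^*$, and non-negative integers
$g_1,\ldots,g_m$ with sum at most $t$. Let $d_r$ be minimal with
$2^{d_r}\ge L^2(1+g_r)$. Since $L^2(1+t)\le3k^2$, we have $d_r\le\ell$.

A \emph{node} is a pair $(r,\sigma)$, where $r\in[m]$ and $\sigma$ is a
bit string with $d_r\le|\sigma|\le\ell$. It \emph{contains} those
addresses $u$ of color $r$ for which the $\ell$-bit string
$\lambda u(z)$ begins with $\sigma$. The nodes form a binary forest with
$\sum_r2^{d_r}\le2L^2(m+t)$ roots. Start with the set of roots and, at
most $t$ times, replace a node by its two children. The non-empty nodes
of the resulting set form a partition of $U$ with the first property.
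Let $\Pi$ consist of all partitions obtainable in this way.

There are $k^{O(1)}$ choices for $(z,\lambda)$ and
$\binom{m+t}{t}\le(eM/t)^t$ choices for $(g_1,\ldots,g_m)$. At most $M$
nodes ever appear in the replacement process. Its outcome is determined
by the positions of the replaced nodes in the breadth-first listing of
these nodes. This leaves at most $\sum_{i\le t}\binom{M}{i}\le(eM/t)^t$
outcomes. As $M/t=O(L^5)$, the bounds on $|\Pi|$ and on the time follow.

Now let $B$ be a set of $k$ addresses, $k_r$ of which have color $r$.
Since $\binom k2b<2^\ell$, we can choose $z$ such that the values
$u(z)$, $u\in B$, are distinct. Choose $g_r=\lfloor k_r/L\rfloor$, so
that $2^{d_r}>Lk_r$. Call a node \emph{crowded} if it contains at least
two members of $B$. For uniformly random $\lambda\ne0$ and distinct
$u,u'\in B$, the strings $\lambda u(z)$ and $\lambda u'(z)$ are
distinct, and they share their first $i$ bits with probability at most
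$2^{-i}$. The expected number of crowded nodes is therefore at most
\[
\sum_{r=1}^m\binom{k_r}{2}2^{1-d_r} \le \sum_{r=1}^m\frac{k_r}{L}
\le t \enspace .
\]
Fix $\lambda$ with at most $t$ crowded nodes. None of them has
$|\sigma|=\ell$. Replacing all of them, from the roots downwards, gives
a partition that separates $B$.
\end{proof}

\paragraph{Names and tables.}
The set of players is $[n]$. Each player $x$ receives
\begin{itemize}
\item a \emph{type} $(\alpha_x,r_x,\cP_x)\in\F_q^*\times[m]\times\Pi$,
whose first component is the \emph{label} of $x$,
\item a \emph{name} $\nu_x:[m]\ra[Q]$, and
\item a \emph{table} $T_x:U\ra\{0,1\}$ which is constant on each part of
$\cP_x$.
\end{itemize}
A \emph{demand} for $\cP\in\Pi$ consists of a set of $k$ distinct parts
$P_1,\ldots,P_k$ of $\cP$, together with a function
$f_j:[Q]\ra\{0,1\}$ for each $P_j$. A name $\nu$ and a table $T$
\emph{meet} this demand if
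\begin{equation} \label{eq:demand}
T(P_j)=f_j\big(\nu(\mathrm{color}(P_j))\big)
\quad\mbox{for } j=1,\ldots,k \enspace .
\end{equation}
We use the greedy method that is familiar from the construction of
universal sets~\cite{NSS1995}.

\begin{lemma} \label{lem:greedy}
If $c$ is large enough, then types, names and tables can be assigned
in time $2^{O(L^4k)}$ such that the following holds.
\begin{enumerate}
\item The names of any two players agree in at most $3k$ positions.
\item For each type $(\alpha,r,\cP)$, each demand for $\cP$ is met by
some player of this type.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=2^{k+1}(M+Qk)$. The number of types times $s$ is at most
$2^kk^{O(1)}L^{O(t)}$, which is at most $n$ if $c$ is large enough. So
we can assign each type to at least $s$ players.

We now treat the players one by one. Suppose that the current player
has type $(\alpha,r,\cP)$. Call a name \emph{admissible} if it agrees
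with each earlier name in at most $3k$ positions. A uniformly random
name fails to be admissible with probability at most
\[
n\binom{m}{3k+1}Q^{-(3k+1)} \le 4^k\Big(\frac{eL^2}{Q}\Big)^{3k+1}
\le 2^{-k-1} \enspace .
\]
Draw, independently of the name, a uniformly random bit for each part
of $\cP$. The resulting name and table meet any fixed demand with
probability $2^{-k}$. With probability at least $2^{-k-1}$, they meet it
and the name is admissible. By averaging, some admissible name and some
table meet at least a fraction $2^{-k-1}$ of the demands not yet met by
players of this type. We find such a pair by exhaustive search and give
it to the current player.

There are at most $2^{M+Qk}$ demands for $\cP$. In the end, at most
$2^{M+Qk}(1-2^{-k-1})^s<1$ of them are unmet. Each search runs through
at most $Q^m2^M=2^{O(L^4k)}$ pairs, which gives the time bound.
\end{proof}

\paragraph{The tournament.}
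For distinct players $x$ and $y$, define the address
\[
u_x(y)=\left\{\begin{array}{ll}
(r_y,y) & \mbox{if $\alpha_x$ claims $\alpha_y$} \\
(r_y,\alpha_y,\nu_y(r_x)) & \mbox{otherwise}
\end{array}\right. \enspace .
\]
Fix a linear order on the labels. Let $\prec$ order the players by
their labels, with ties broken arbitrarily. For $x\prec y$, let $x$ beat
$y$ if
\begin{equation} \label{eq:edge}
T_x(u_x(y))=T_y(u_y(x)) \enspace ,
\end{equation}
and let $y$ beat $x$ otherwise. The whole construction takes time
$2^{O(L^4k)}$.

\begin{proof}[Proof of Theorem~\ref{th:first}]
Let $A=\{a_1,\ldots,a_k\}$ and $A^+\seq A$ be given. We choose a
position $r$, a label $\alpha$, a partition $\cP$ and finally a player
$x$ of type $(\alpha,r,\cP)$, in this order.

\emph{The position.} Let $J$ be the set of labels occurring in $A$. The
players of $A$ with a given label form a \emph{cluster}. At most $t$
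clusters have more than $L$ members. The other clusters contain at most
$kL/2$ pairs of players in total. The two names of such a pair agree in
a fraction of at most $3k/m<L^{-2}$ of all positions. Hence there is an
$r\in[m]$ at which at most $t$ of these pairs agree. Let $J'$ be the set
of labels of those clusters on which $a\mapsto\nu_a(r)$ is not
injective. Then $|J'|\le2t$.

\emph{The label.} Choose $\alpha$ according to Lemma~\ref{lem:labels}.
From now on, $x$ ranges over the players with $\alpha_x=\alpha$ and
$r_x=r$. None of them belongs to $A$, because $\alpha\notin J$.

\emph{The partition.} The address $u_j=u_x(a_j)$ does not depend on $x$,
and its color is $r_{a_j}$. The addresses $u_1,\ldots,u_k$ are distinct.
Indeed, if $u_i=u_j$ with $i\ne j$, then both addresses are triples. So
$a_i$ and $a_j$ have the same label, $\alpha$ does not claim this label,
and $\nu_{a_i}(r)=\nu_{a_j}(r)$. But then the label lies in $J'$ and is
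claimed by $\alpha$, a contradiction. By Lemma~\ref{lem:partitions},
some $\cP\in\Pi$ has distinct parts $P_1,\ldots,P_k$ with $u_j\in P_j$.

\emph{The player.} No member of $J$ claims $\alpha$. Therefore
\[
u_{a_j}(x)=\big(r,\alpha,\nu_x(r_{a_j})\big) \enspace ,
\]
and $T_{a_j}(u_{a_j}(x))$ depends on $x$ only through the letter
$\nu_x(r_{a_j})$. Since $\alpha\notin J$, whether $x\prec a_j$ does not
depend on $x$ at all. By~(\ref{eq:edge}), there is thus a function
$f_j:[Q]\ra\{0,1\}$, independent of $x$, such that the game between $x$
and $a_j$ has the prescribed outcome if and only if
\[
T_x(u_j)=f_j\big(\nu_x(r_{a_j})\big) \enspace .
\]
The part $P_j$ has color $r_{a_j}$. For players of type
$(\alpha,r,\cP)$, these $k$ conditions are therefore a demand of the
form~(\ref{eq:demand}). By Lemma~\ref{lem:greedy}, one of these players
meets it.
\end{proof}

\begin{remark}
If we join $x$ and $y$ by an undirected edge whenever~(\ref{eq:edge})
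holds, the same proof yields $k$-existentially closed graphs with the
order and construction time of Theorem~\ref{th:first}.
\end{remark}

\subsection{Proof of Theorem~\ref{th:second}}

In the second construction, a player consists essentially of a label,
a table and a field element. The outcome against an opponent with a
losing label is set by the table, at a cost of one bit. The outcome
against an opponent with a winning label is set by the field element,
at a cost of two bits. We apply this scheme twice, so that the players
of the first round become the labels of the second.

Let $k$ be large, and put $\kappa=\sqrt k\log k$, $D=30k^4$ and
$\Delta=22k^2$. For $0\le s\le k$, put
$d(s)=2s+2+2\lceil\log\Delta\rceil\le3k$. The following two lemmas
account for the two costs.

\begin{lemma} \label{lem:weil}
Let $q=2^{d(s)}$, let $f_1,\ldots,f_s\in\F_q[X]$ be odd polynomials of
degree at most $\Delta$, and let $c_1,\ldots,c_s\in\F_2$. Suppose that
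all $c_i$ are $0$, or that the $f_i$ are linearly independent over
$\F_2$. Then some $w\in\F_q^*$ satisfies $\Tr f_i(w)=c_i$ for all $i$.
\end{lemma}

\begin{proof}
For $I\seq[s]$, put $f_I=\sum_{i\in I}f_i$ and $c_I=\sum_{i\in I}c_i$.
The number of solutions in $\F_q$ is
$2^{-s}\sum_I(-1)^{c_I}\sum_w(-1)^{\Tr f_I(w)}$. Under either
assumption, $f_I=0$ implies $c_I=0$. By~(\ref{eq:weil}) and
$\sqrt q\ge2^{s+1}\Delta$, this number is at least
$2^{-s}q-\Delta\sqrt q\ge\Delta\sqrt q\ge2$.
\end{proof}

The second lemma is assembled from known tools, namely the rank
condenser of Forbes and Shpilka~\cite{FS2012} and linear hashing. We
include a proof of the form needed here.

\begin{lemma} \label{lem:tables}
There is a map $\tau\mapsto T_\tau\in\F_2^D$ on the bit strings of
length at most $2k$, computable in time polynomial in $k$, with the
following property. Let $v_1,\ldots,v_s,v'_1,\ldots,v'_p\in\F_2^D$ be
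linearly independent, where $s+p\le k$, and let $c_1,\ldots,c_s\in\F_2$.
Then there is a string $\tau$ of length at most $s+O(\kappa)$ such that
$\ip{T_\tau}{v_i}=c_i$ for all $i$, and $\ip{T_\tau}{v'_j}=1$ for at
least $p/2$ indices $j$.
\end{lemma}

\begin{proof}
Regard the vectors in $\F_2^D$ as polynomials of degree less than $D$.
Let $K=\F_{2^\ell}$, where $\ell$ is minimal with $2^\ell>kD$, and fix a
generator $\gamma$ of $K^*$. Let $W$ be the span of $v_1,\ldots,v_s$. We
first find a linear map $E$ with $s+O(\kappa)$ output bits which is
injective on $W$ and has a description of $O(\kappa)$ bits.

Take a basis $w_1,\ldots,w_s$ of $W$ with distinct degrees
$d_1,\ldots,d_s$. The polynomial $\det(w_i(\gamma^{j-1}X))_{i,j\in[s]}$
has the leading coefficient $\det(\gamma^{(j-1)d_i})\ne0$ and degree
less than $kD$. It is therefore non-zero at some $z\in K$. Thus
$E_1(v)=(v(z),v(\gamma z),\ldots,v(\gamma^{s-1}z))$ is injective on $W$.

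Let $g=\lceil\sqrt k\rceil$. Pad the output of $E_1$ with zeros and cut
it into $g$ blocks of $g\ell$ bits. Let $W_i$ be the space of the $i$-th
blocks of those vectors in $E_1(W)$ whose earlier blocks vanish. The
dimensions $s_i$ of these spaces sum to $s$. For
$\lambda\in\F_{2^{g\ell}}^*$, let $E_2$ multiply each block by $\lambda$
and keep the first $\min\{g\ell,\,s_i+\lceil\log(2g)\rceil\}$ bits of the
$i$-th block. For random $\lambda$, the probability that this sends some
non-zero element of $W_i$ to zero is at most $1/(2g)$. Fix $\lambda$
such that this happens for no $i$. By considering the first non-zero
block of a vector, we see that $E=E_2E_1$ is injective on $W$. The map
$E$ has at most $s+O(\kappa)$ output bits and is described by
$z,\lambda,s_1,\ldots,s_g$.

As $E$ is injective on $W$, the image of the transpose $E^\top$ contains
vectors $B_1,\ldots,B_s$ with $\ip{B_i}{v_j}=1$ for $i=j$ and
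$\ip{B_i}{v_j}=0$ otherwise. The polynomials
$v''_j=v'_j+\sum_i\ip{B_i}{v'_j}v_i$ are non-zero, so some $z'\in K$ is
a root of none of them. For $\mu\in K$, define $S_\mu\in\F_2^D$ by
$\ip{S_\mu}{v}=\Tr(\mu v(z'))$, and put
\[
T=S_\mu+\sum_{i=1}^s\big(c_i+\ip{S_\mu}{v_i}\big)B_i \enspace .
\]
Then $\ip{T}{v_i}=c_i$ for all $i$. Moreover,
$\ip{T}{v'_j}=\Tr(\mu v''_j(z'))+\sum_ic_i\ip{B_i}{v'_j}$ equals $1$ for
exactly half of all $\mu$. Hence some $\mu$ gives the value $1$ for at
least $p/2$ indices $j$. We have $T=S_\mu+E^\top y$ for some vector $y$.
Let $\tau$ list the description of $E$, followed by $z'$, $\mu$ and $y$,
and let $T_\tau=S_\mu+E^\top y$. Strings not of this form are mapped
to $0$.
\end{proof}

\paragraph{The extension of a tournament.}
Encode the bit strings $\sigma$ of length less than $10k$ as distinct
elements $\hat\sigma\in\F_{2^{10k}}^*$, by prefixing a $1$ and then
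leading zeros. Put
\[
\Psi(\sigma)=(\hat\sigma,\hat\sigma^2,\ldots,\hat\sigma^k)\in\F_2^{10k^2}
\quad\mbox{and}\quad
g_\sigma(X)=\sum_{i=1}^{10k^2}\Psi(\sigma)_i\,X^{2(k+i)-1} \enspace .
\]
By Vandermonde's determinant, the vectors $\Psi(\sigma)$ of up to $k$
distinct strings are linearly independent over $\F_2$. The same then
holds for the polynomials $g_\sigma$. These polynomials are odd, and the
degrees of their monomials lie between $2k+1$ and $\Delta$.

\begin{definition}[Extension]
Let $G$ be a tournament whose players are bit strings of length at most
$6k$, and let $\theta\in\{0,1\}$. The players of the tournament
$G[\theta]$ are the quadruples $x=(\alpha_x,\tau_x,d_x,w_x)$, where the
\emph{label} $\alpha_x$ is a player of $G$, $\tau_x$ is a bit string of
length at most $2k$, $d_x\in[3k]$, and $w_x\in\F_{2^{d_x}}^*$. The
\emph{head} of $x$ is $\rho_x=(\alpha_x,\tau_x,d_x)$, written as a string
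of length less than $10k$. Put
\[
\Phi(x)=\Psi(\rho_x)\otimes(w_x,w_x^3,\ldots,w_x^{2k-1})\in\F_2^D \enspace ,
\]
where the second factor is padded with zeros to $3k^2$ bits. If
$\alpha_x$ beats $\alpha_y$ in $G$, then $x$ beats $y$ if
\begin{equation} \label{eq:extension}
\ip{T_{\tau_x}}{\Phi(y)}+\theta\Tr g_{\alpha_x}(w_y)=1 \enspace ,
\end{equation}
and $y$ beats $x$ otherwise. Games between players with equal labels are
decided lexicographically.
\end{definition}

We write a player $x$ as a string of length
$|\alpha_x|+|\tau_x|+d_x+O(\log k)$. Two properties of $\Phi$ will be
used.
\begin{itemize}
\item[(a)] \emph{The vectors $\Phi(x)$ of up to $k$ distinct players are
linearly independent.} Suppose that a non-empty set of them sums to
zero, and group the players by their heads. The vectors $\Psi(\rho)$ of
the heads are independent. So each group satisfies
$\sum_x w_x(w_x^2)^i=0$ for $0\le i<k$. This is impossible, because the
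$w_x$ in a group are distinct non-zero elements of one field.
\item[(b)] \emph{For every $T\in\F_2^D$ and every head
$(\alpha,\tau,d)$, there is an odd polynomial $f\in\F_{2^d}[X]$ of
degree less than $2k$ with $\ip{T}{\Phi(\alpha,\tau,d,w)}=\Tr f(w)$ for
all $w$.} This holds because every $\F_2$-linear form on $\F_{2^d}$ can
be written as $v\mapsto\Tr(\mu v)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:second}]
Let $G_0$ be the tournament on the residues modulo $2k^2+1$ in which $i$
beats $i+1,\ldots,i+k^2$. Put $G_1=G_0[0]$ and $G_2=G_1[1]$. Membership
and edges in $G_2$ can be decided in time polynomial in $k$. We show
that every pattern on every set $A$ of $k$ players of $G_2$ is realized
by a player outside $A$ of length at most $\frac74k+C\kappa$, where $C$
is an absolute constant. The theorem follows by letting $H_k$ be the
subtournament of $G_2$ on the players of at most this length.

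Let $J$ be the set of labels occurring in $A$. These are players of
$G_1$. Let $J_1$ consist of those which occur exactly once, and put
$J_2=J\sm J_1$. Then
\begin{equation} \label{eq:count}
|J_1|+2|J_2|\le k \enspace .
\end{equation}

\emph{A player of $G_0$.} Draw $i$ uniformly from those players of $G_0$
that are not the label of a member of $J$. It beats any given player of
$G_0$ with probability at least $(k^2-k)/(2k^2+1)\ge\frac12-\frac1k$. For
$h=1,2$, let $I_h$ be the set of members of $J_h$ whose label is beaten
by $i$. By averaging, we can fix $i$ such that
\begin{equation} \label{eq:average}
\tfrac12|I_1|+|I_2| \ge \tfrac14|J_1|+\tfrac12|J_2|-1 \enspace .
\end{equation}

\emph{A player of $G_1$.} By (a) and Lemma~\ref{lem:tables}, there is a
string $\tau$ of length at most $|I_2|+O(\kappa)$ such that
$\ip{T_\tau}{\Phi(\beta)}=1$ for all $\beta\in I_2$ and for at least half
of all $\beta\in I_1$. Let $d=d(|J_2|-|I_2|)$. For every $w$, the player
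$(i,\tau,d,w)$ beats all these $\beta$.

Now consider $\beta\in J_2\sm I_2$. Its label beats $i$. By (b), there is
an odd polynomial $f_\beta$ of degree less than $2k$ such that
$(i,\tau,d,w)$ beats $\beta$ if and only if $\Tr f_\beta(w)=0$. The first
case of Lemma~\ref{lem:weil} provides a common solution $w\ne0$. The
player $\alpha=(i,\tau,d,w)$ lies outside $J$, by the choice of $i$. It
beats all members of $J_2$ and at least $|I_1|/2$ members of $J_1$. Its
length is at most $2|J_2|-|I_2|+O(\kappa)$.

\emph{A player of $G_2$.} Let $A'$ be the set of players in $A$ whose
label beats $\alpha$, and put $s=|A'|$. The labels of these players lie
in $J_1$. Hence they are distinct, and $s\le|J_1|-|I_1|/2$. We look for a
player $x=(\alpha,\tau',d(s),w')$. Any such player lies outside $A$.

For $a\in A\sm A'$, the rule~(\ref{eq:extension}) shows that prescribing
the outcome against $a$ amounts to prescribing the value of
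$\ip{T_{\tau'}}{\Phi(a)}$. By (a) and Lemma~\ref{lem:tables}, some
$\tau'$ of length at most $k-s+O(\kappa)$ gives all these values. This
fixes the head of $x$.

For $a\in A'$, property (b) gives an odd polynomial $f_a$ of degree less
than $2k$ such that $a$ beats $x$ if and only if
$\Tr\big((f_a+g_{\alpha_a})(w')\big)=1$. The polynomials
$f_a+g_{\alpha_a}$ are linearly independent over $\F_2$, because their
parts of degree above $2k$ are the independent polynomials
$g_{\alpha_a}$. By the second case of Lemma~\ref{lem:weil}, some
$w'\ne0$ gives the prescribed outcomes on $A'$.

Up to a term $O(\kappa)$, the length of $x$ is at most
\begin{align*}
(2|J_2|-|I_2|)+(k-s)+2s
&\le k+|J_1|+2|J_2|-\big(\tfrac12|I_1|+|I_2|\big) \\
&\le k+\tfrac34\big(|J_1|+2|J_2|\big)+1 \;\le\; \tfrac74k+1 \enspace ,
\end{align*}
where we used~(\ref{eq:average}) and then~(\ref{eq:count}).
\end{proof}

\section{Implications for Teaching} \label{sec:teaching}

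A tournament $G=(V,E)$ induces the class $\cC(G)=\{C_x:x\in V\}$ over
$V$, where $C_x$ is the set of players beaten by $x$. If $x$ beats $y$,
then $y\in C_x\sm C_y$. Hence $|\cC(G)|=|V|$, and the sets
$D_{C_x}=\{x\}$ avoid all clashes. This is the first of the following two
known facts.

\begin{remark}[\cite{Sim2022a,Sim2022b}] \label{rem:teaching}
Let $G$ be a tournament of order at least $2$.
\begin{enumerate}
\item $\NCTD(\cC(G))=1$.
\item If $G$ has the strong $S_k$-property, then
$\TD_{min}(\cC(G))\ge k$.
\end{enumerate}
\end{remark}

For the second fact, note that a pattern on fewer than $k$ players has
two extensions to one more player, and both are realized. For the
QR-tournament $G$ of order $n$, this leads to the bound
$\TD_{min}(\cC(G))\ge\frac12\log n-O(\log\log n)$ of~\cite{Sim2022b}.
Theorem~\ref{th:second} improves the constant while keeping the concepts
as easy to evaluate, up to a polynomial.

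\begin{theorem}
The class $\cC=\cC(H_k)$, of size $n$ say, satisfies $\NCTD(\cC)=1$ and
\[
\RTD(\cC) \ge \TD_{min}(\cC) \ge
\frac47\log n-O\big(\sqrt{\log n}\,\log\log n\big) \enspace .
\]
Whether $a\in C_x$ can be decided in time polynomial in $\log n$.
\end{theorem}

\begin{proof}
By~(\ref{eq:F}) and Theorem~\ref{th:second}, we have
$k\le\log n\le\frac74k+O(\sqrt k\log k)$. Now apply
Remark~\ref{rem:teaching} and~(\ref{eq:rtd}).
\end{proof}

Our main consequence for teaching is that classes constructible in
polynomial time come arbitrarily close to the largest possible ratio
between the two dimensions.

\begin{theorem}
Fix $0<\varepsilon<\frac12$. There is a deterministic algorithm which,
given any sufficiently large $n$, outputs in time polynomial in $n$ a
class $\cC_n$ of $n$ concepts over $[n]$ such that $\NCTD(\cC_n)=1$ and
\[
(1-\varepsilon)\log n \le \TD_{min}(\cC_n) \le \RTD(\cC_n) \le \log n
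\enspace .
\]
\end{theorem}

\begin{proof}
Let $c$ be the constant from Theorem~\ref{th:first}. Fix a power
$L\ge2$ of $2$ with $c\log(L)/L\le\varepsilon$, and put
$k=\lceil(1-\varepsilon)\log n\rceil$. Then $n\le4^k$. For large $n$, we
also have $L\le k$ and
\[
c\log k+k+\frac{ck\log L}{L} \le (1-\varepsilon^2)\log n+O(\log\log n)
\le \log n \enspace .
\]
So Theorem~\ref{th:first} yields, in time $n^{O(L^4)}$, a tournament $G$
of order $n$ with the strong $S_k$-property. By
Remark~\ref{rem:teaching} and~(\ref{eq:rtd}), the class $\cC_n=\cC(G)$
has the stated properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR2005} A.~Blass and B.~Rossman. Explicit graphs with extension
properties. \emph{Bull. EATCS}, 86:166--175, 2005.

\bibitem{B2009} A.~Bonato. The search for $n$-e.c.\ graphs.
\emph{Contrib. Discrete Math.}, 4:40--53, 2009.

\bibitem{BC2006} A.~Bonato and K.~Cameron. On an adjacency property of
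almost all tournaments. \emph{Discrete Math.}, 306:2327--2335, 2006.

\bibitem{DFSZ2014} T.~Doliwa, G.~Fan, H.~U. Simon, and S.~Zilles.
Recursive teaching dimension, VC-dimension and sample compression.
\emph{J. Mach. Learn. Res.}, 15:3107--3131, 2014.

\bibitem{DT2023} J.~Dreier and J.~Tucker-Foltz. Pseudorandom finite
models. arXiv:2304.12109, 2023.

\bibitem{E1963} P.~Erd\H{o}s. On a problem in graph theory.
\emph{Math. Gaz.}, 47:220--223, 1963.

\bibitem{EGLNV1998} G.~Even, O.~Goldreich, M.~Luby, N.~Nisan, and
B.~Veli\v{c}kovi\'c. Efficient approximation of product distributions.
\emph{Random Structures Algorithms}, 13:1--16, 1998.

\bibitem{FS2012} M.~A. Forbes and A.~Shpilka. On identity testing of
tensors, low-rank recovery and compressed sensing. In \emph{Proceedings
of STOC 2012}, pages 163--172, 2012.

\bibitem{FKS1984} M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing
a sparse table with $O(1)$ worst case access time. \emph{J. ACM},
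31:538--544, 1984.

\bibitem{GK1995} S.~A. Goldman and M.~J. Kearns. On the complexity of
teaching. \emph{J. Comput. System Sci.}, 50:20--31, 1995.

\bibitem{GS1971} R.~L. Graham and J.~H. Spencer. A constructive solution
to a tournament problem. \emph{Canad. Math. Bull.}, 14:45--48, 1971.

\bibitem{KSZ2019} D.~G. Kirkpatrick, H.~U. Simon, and S.~Zilles. Optimal
collusion-free teaching. In \emph{Proceedings of ALT 2019}, pages
506--528, 2019.

\bibitem{LN1997} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}.
Cambridge University Press, second edition, 1997.

\bibitem{NSS1995} M.~Naor, L.~J. Schulman, and A.~Srinivasan. Splitters
and near-optimal derandomization. In \emph{Proceedings of FOCS 1995},
pages 182--191, 1995.

\bibitem{SS1990} J.~P. Schmidt and A.~Siegel. The spatial complexity of
oblivious $k$-probe hash functions. \emph{SIAM J. Comput.},
19:775--786, 1990.

\bibitem{Sh1990} V.~Shoup. New algorithms for finding irreducible
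polynomials over finite fields. \emph{Math. Comp.}, 54:435--447, 1990.

\bibitem{Sim2022a} H.~U. Simon. Tournaments, Johnson graphs, and
NC-teaching. arXiv:2205.02792, 2022.

\bibitem{Sim2022b} H.~U. Simon. Minimum tournaments with the strong
$S_k$-property and implications for teaching. arXiv:2205.08357, 2022.

\bibitem{SS1965} E.~Szekeres and G.~Szekeres. On a problem of Sch\"utte
and Erd\H{o}s. \emph{Math. Gaz.}, 49:290--293, 1965.

\bibitem{ZLHZ2011} S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich. Models
of cooperative teaching and learning. \emph{J. Mach. Learn. Res.},
12:349--384, 2011.

\end{thebibliography}

\end{document}
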